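# Choosing the Smoothness of Features in Regularized Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_1$-regularized approximate linear programming controls the error from missing constraints by limiting the weights of Lipschitz features. Practical features are often much smoother than Lipschitz. We ask whether the extra smoothness helps. With $k$ times differentiable features and a $D$-dimensional grid of samples of resolution $c$, we show that the worst-case sampling error has the exact order $(c^2/(1-\gamma))^{(k+D)/(2+D)}$ for $k\ge2$. The bound needs no continuity of the rewards or transitions, and it passes the second-order limit of analyses based on constraint violations. Smoothness beyond that of the optimal value function, however, lowers the worst-case order of convergence, even with the best regularization coefficient. We also determine the rate for Gaussian kernels, which is a stretched exponential.

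## 1. Introduction

Approximate linear programming (ALP) fits the value function of a Markov decision process (MDP) by minimizing its average subject to Bellman inequalities (Schweitzer & Seidmann, 1985; de Farias & Van Roy, 2003). On a continuous state space, the inequalities can be imposed only at sampled states, and rich features can exploit the gaps between them. Petrik, Taylor, Parr, and Zilberstein (2010) introduced regularized ALP (RALP) to prevent this. For Lipschitz features, rewards, and transitions, they bound the sampling error by a linear function of the distance $c$ to the nearest sample.

Their experiments use Gaussian kernels and polynomials, whose higher derivatives play no role in that bound. This paper asks how smooth the features of RALP should be. Interpolation suggests an answer: $k$ derivatives should give an error of order $c^k$, and features smoother than the target should do no harm (Narcowich et al., 2006). Semi-infinite programming suggests another: discretized inequalities have second-order error at best, because a smooth function can dip by $c^2$ between grid points (Still, 2001).

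Neither answer is correct for RALP. On a $D$-dimensional grid, the order is $2(k+D)/(2+D)$, which lies strictly between $2$ and $k$ when $k>2$. It exceeds $2$ because a smooth function that dips between samples must rise over a much larger region, and the objective charges for that rise. It falls short of $k$ because a single dip at a frequently visited state lowers the value of every state.

In comparison with existing bounds for RALP, ours have arbitrarily high order, assume nothing about the continuity of the MDP, and come with matching lower bounds. In comparison with the feature-based bound of Lakshminarayanan et al. (2018), we use optimality to control the dips of the solution. Their bound accounts for the deepest dip of any admissible function.

Sections 2 and 3 describe the framework and RALP. Section 4 gives the sampling bound and a rule for selecting the regularization coefficient, and Section 5 shows that the bound is tight. Section 6 treats features that are smoother than the value function, and Gaussian kernels. Section 7 discusses related work and limitations.

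## 2. Framework and Notation

We consider an MDP with states $\mathcal S=[0,1]^D$, a finite action set $\mathcal A$, a transition kernel $P$, and a bounded measurable reward $r$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The optimal value function $v^*$ is the bounded fixed point of the Bellman operator
$$Lv(x)=\max_{a}\Big\{r(x,a)+\gamma\int v\,dP(\cdot\mid x,a)\Big\}.$$
The state-relevance weights $\rho$ are a probability measure on $\mathcal S$. We write $\rho^\top v=\int v\,d\rho$ and $\|v\|_{1,\rho}=\rho^\top|v|$.

A feature set $\Phi$ is a finite set of functions $\phi_i$ on $\mathcal S$. The value functions representable with regularization coefficient $\psi$ are
$$\mathcal M(\psi)=\Big\{w_0+\sum_{i\ge1} w_i\phi_i:\ \sum_{i\ge1}|w_i|\le\psi\Big\}.$$
The constant $w_0$ is not regularized.

**Definition 1.** For $f\in C^j(\mathcal S)$, let $|f|_j$ be the supremum of the directional derivative $|\partial_e^jf(x)|$ over states $x$ and unit vectors $e$. The *smoothness constant* of order $k$ of the features is $K_k=\max_i|\phi_i|_k$.

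Distances are Euclidean, and cubes are closed and axis-parallel. Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on $k$ and $D$ and may change between occurrences.

## 3. Regularized Approximate Linear Programming

Let $X\subset\mathcal S$ be a finite set of sampled states. For each $x\in X$ and each action, we are given the reward and a distribution of successors. The samples are *exact* if this distribution is $P(\cdot\mid x,a)$, as it is in a deterministic system. It may also be an empirical distribution. The resulting Bellman operator on $X$ is $\tilde L$, and RALP is
$$\min_v\ \rho^\top v\quad\text{s.t.}\quad v\ge\tilde Lv\ \text{ on }X,\qquad v\in\mathcal M(\psi).\tag{1}$$
This linear program is feasible and bounded. We use $\tilde v$ for any optimal solution. Define
$$\epsilon(\psi)=2H\min_{v\in\mathcal M(\psi)}\|v-v^*\|_\infty,\qquad \epsilon_s=\max_{x\in X}|\tilde Lv^*(x)-v^*(x)|.$$
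The first quantity is the usual error bound when all constraints are present. The second is zero for exact samples.

For exact samples and a known $\rho$, the bound of Petrik et al. (2010) is $\epsilon(\psi)+2H\epsilon_p$. Here $\epsilon_p$ is the largest violation of a missing constraint by any feasible point of (1).

No smoothness assumption can take this argument beyond second order. Let $x_0$ be at distance $c$ from $X$, let every state lead to $x_0$, and let all rewards be zero. The quadratic
$$v(x)=|x-x_0|^2-Hc^2$$
satisfies the sampled constraints and violates the constraint at $x_0$ by $c^2$. Notice, however, that its objective value is positive when $\rho$ is uniform and $Hc^2$ is small. RALP therefore prefers $v^*=0$ to it. The next section turns this observation into a bound.

## 4. Sampling Bounds

In this section, we show that smooth features give a sampling error of high order in every MDP. We need one assumption on the samples and one on the objective.

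**Assumption 1 (Covering of Order $q$).** One of the following holds.

- Order $q=1$: every state is within distance $c$ of $X$.
- Order $q=2$: every state $x$ is the mean of a distribution $\lambda$ on $X$ with $\sum_y\lambda(y)|y-x|^2\le c^2$.

**Assumption 2 (Spread Weights).** For some $\theta\in(0,1]$, every cube $Q\subseteq\mathcal S$ of side at least $2c$ satisfies $\rho(Q)\ge\theta\operatorname{vol}(Q)$.

The case $q=1$ is the covering condition of Petrik et al. (2010). The *regular grid* $\{0,1/n,\dots,1\}^D$ has order $q=2$ with $c=\sqrt D/(2n)$, by multilinear interpolation. Assumption 2 holds with $\theta=1$ for Lebesgue measure, and with $\theta=4^{-D}$ for the uniform distribution on the regular grid.

For an integer $k\ge q$, the bounds are stated in terms of
$$\tau=\frac{Hc^q}{\theta},\qquad \beta=\frac{k+D}{q+D}.\tag{2}$$

**Theorem 1 (Smooth Sampling Bound).** *Suppose that Assumptions 1 and 2 hold and that the features are in $C^k(\mathcal S)$. There is $\tau_0>0$, depending only on $k$ and $D$, such that for $\tau\le\tau_0$, every MDP, and every $\psi\ge0$,*
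$$\|\tilde v-v^*\|_{1,\rho}\le4\epsilon(\psi)+4H\epsilon_s+CK_k\,\psi\,\theta\tau^{\beta}.$$

All proofs are in the appendix. We call the last term the *sampling error*. It is what remains after allowing a constant multiple of the approximation and estimation errors.

The bound does not depend on the number of features. For $k=q=1$, the sampling error is $CK_1\psi Hc$, which is the original rate without the Lipschitz constants of the rewards and transitions. Each further derivative adds $q/(q+D)$ to the order in $c$. For polynomial features of degree less than $k$, the sampling error vanishes once $\tau\le\tau_0$.

The estimation error $\epsilon_s$ involves only the function $v^*$, so it does not grow with $\psi$. With $n_0$ independent successors per state-action pair, Hoeffding's inequality gives, with probability at least $1-\delta$,
$$\epsilon_s\le(\sup v^*-\inf v^*)\sqrt{\frac{\log(2|X||\mathcal A|/\delta)}{2n_0}}.$$

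Petrik et al. (2010) select $\psi$ by following the solution path until the objective falls more slowly than their sampling bound rises. The same rule works with the new slope.

**Corollary 1 (Selecting the Coefficient).** *Under the conditions of Theorem 1, let $\Lambda\ge CK_k\theta\tau^\beta$, with $C$ as in that theorem. Choose $\psi$ to minimize the optimal value of (1) plus $\Lambda\psi$. A minimizer exists, and the corresponding solution satisfies*
$$\|\tilde v-v^*\|_{1,\rho}\le\inf_{\psi'\ge0}\{4\epsilon(\psi')+3\Lambda\psi'\}+4H\epsilon_s.$$

## 5. Lower Bounds

We now show that the sampling error in Theorem 1 has the correct dependence on $c$, $H$, $\theta$, and $\psi$. The hard MDP has a single action, which resets the process to an unsampled state. From here on, all lower bounds use exact samples.

**Theorem 2 (Tightness).** *Let $x_0$ be a state at distance at least $c>0$ from $X$. Let $q=2$, or let $q=1$ and $x_0=0$. Fix $k\ge q$ and $\theta>0$, define $\tau$ and $\beta$ by (2), and set $R=(\tau/(8D))^{1/(q+D)}$. Suppose that $R\ge c$ and that the ball of radius $R$ around $x_0$ has $\rho$-mass at most $\theta R^D$.*

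*Then there is a feature $\phi$ with $|\phi|_k\le1$ and the following property. For every $\psi_0\ge0$, there is a deterministic single-action MDP with $v^*=-\psi_0\phi$ such that, for every feature set containing $\phi$ and every $\psi\ge0$,*
$$\|\tilde v-v^*\|_{1,\rho}\ge\kappa\,(\psi+\psi_0)\,\theta\tau^\beta.$$

For $q=2$, take the regular grid and let $x_0$ be the center of a cell. For $q=1$, take the cell centers as samples. In both cases the same $c$ appears in Theorems 1 and 2. Failing to sample the boundary can therefore lower the order of convergence.

In this MDP, $v^*$ belongs to $\mathcal M(\psi_0)$, and yet the lower bound holds along the entire solution path. The transitions are constant and the reward is as smooth as $v^*$. Smoothness assumptions on the MDP would thus not improve Theorem 1.

The theorem also shows why Assumption 2 is needed. If $\rho$ vanishes on a fixed ball around $x_0$, we may choose $\theta$ so that $R$ is the radius of that ball. The error is then at least of order $\psi Hc^q$ for every $k$. Weights that are confined to a small set of initial states lose the benefit of smoothness.

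No other choice of samples or weights improves on the grid.

**Corollary 2 (Arbitrary Designs).** *Let $k\ge2$. For every set of $N$ sampled states and every $\rho$, there are a feature with $|\phi|_k\le1$ and an MDP with $v^*=0$ such that, for all $\psi$,*
$$\|\tilde v-v^*\|_{1,\rho}\ge\kappa\,\psi\,(HN^{-2/D})^{(k+D)/(2+D)}.$$

## 6. Selecting the Smoothness

In this section, $X$ is the regular grid, $q=2$, and $t=Hc^2$.

**Features Smoother than the Value Function.** Theorem 1 favors a large $k$ as long as $v^*$ is representable with a fixed $\psi$. When $v^*$ is rougher than the features, $\psi$ must grow as the grid is refined. The next theorem gives the exact cost. Call an MDP *$\sigma$-smooth* if $v^*\in C^\sigma(\mathcal S)$ and $|v^*|_j\le1$ for $1\le j\le\sigma$.

**Theorem 3 (Cost of Excess Smoothness).** *Let $k\ge3$ and $1\le\sigma\le k$ be integers. Let the samples be exact, let $\rho$ be uniform on $X$, and set*
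$$E=H^{1-\sigma/k}\;t^{\frac{\sigma}{k}\cdot\frac{k+D}{2+D}}.$$
*If $t$ is below a constant depending only on $k$ and $D$, there is a feature set $\Phi_0$ with $K_k\le1$ such that the following hold for every $\Phi\supseteq\Phi_0$ with $K_k\le1$.*

1. *For some $\psi$, every $\sigma$-smooth MDP has $\|\tilde v-v^*\|_{1,\rho}\le CE$.*
2. *Some deterministic $\sigma$-smooth MDP with $k+1$ actions has $\|\tilde v-v^*\|_{1,\rho}\ge\kappa E$ for every $\psi\ge0$.*

The order in $c$ is $2\sigma(1+D/k)/(2+D)$, which strictly decreases with $k$. The table shows the orders for $D=2$ and $\sigma=4$. The entries with $k<4$ are the guarantees of Theorem 1 for a representable $v^*$, and the others come from Theorem 3.

| Feature smoothness $k$ | 1 | 2 | 3 | **4** | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Order in $c$ | 1 | 2 | 5/2 | **3** | 8/3 | 5/2 | 2 |

The best guarantee is obtained when the features are as smooth as the value function. Tuning $\psi$, even with knowledge of $v^*$, does not make up for a larger $k$.

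**Gaussian Kernels.** The lower bounds above use specially constructed features. The same mechanism operates with standard ones.

**Theorem 4 (Gaussian Kernels).** *Let $\rho$ be Lebesgue measure. Use the features $\exp(-|x-y|^2/(2h^2))$ for $y\in X$, with a fixed width $h$, and set $m=t^{-1/(2D+4)}$. For sufficiently small $t$, every MDP satisfies*
$$\|\tilde v-v^*\|_{1,\rho}\le4\epsilon(\psi)+4H\epsilon_s+\psi\,e^{-\kappa m\log m},$$
*and some deterministic MDP with $v^*=0$ satisfies*
$$\|\tilde v-v^*\|_{1,\rho}\ge\psi\,e^{-Cm\log m}.$$
*Both bounds hold for all $\psi$. The constants and the threshold on $t$ depend only on $D$ and $h$.*

For a fixed discount factor and $n$ grid intervals per axis, $m$ has order $n^{1/(D+2)}$. The lower bound uses only $O(m^D)$ of the kernels. Letting $\psi\to\infty$ shows that $O(N^{1/(D+2)})$ Gaussian kernels can already make the unregularized ALP on $N$ grid points unbounded.

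## 7. Conclusion and Related Work

We determined how the worst-case error of RALP depends on the smoothness of its features. Each derivative improves the guarantee while the value function remains representable, and derivatives beyond those of the value function make it worse.

Earlier bounds for continuous MDPs use Lipschitz continuity (Petrik et al., 2010; Pazis & Parr, 2011; Mohajerin Esfahani et al., 2018). De Farias and Van Roy (2004) analyze constraints drawn from a distribution that depends on an optimal policy. Taylor et al. (2014) study the effect of the weights and the sampling distribution on RALP.

The closest analysis is that of Lakshminarayanan et al. (2018), who control a relaxed ALP through the geometry of the features; see also Shariff and Szepesvári (2020). Lemma 2 below is a simple relative of their argument. The distinction between first-order and second-order grids is due to Still (2001). Lemma 3 is a standard type of interpolation inequality (Nirenberg, 1959; Narcowich et al., 2005), proved here in the form we need. Successors placed in an unsampled region also drive the lower bounds of Zanette (2021). To our knowledge, the use of the objective to absorb the dips, the exponent $(k+D)/(q+D)$, and the cost of excess smoothness are new.

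Several issues remain. The results concern the value error of RALP, and the lower bounds do not apply to arbitrary algorithms. The constants depend on the dimension, and with noisy transitions the term $\epsilon_s$ may dominate. Our hard MDPs return to single states, so diffuse transitions may allow better rates. We have not evaluated the bounds experimentally.

## A. Proofs

### A.1. Sampling Bounds

For a continuous $f$, let $\operatorname{dip}(f)=\min_Xf-\min_{\mathcal S}f\ge0$.

**Lemma 1 (Dips).** *Under Assumption 1, $\operatorname{dip}(f)\le c^q|f|_q$ for $f\in C^q(\mathcal S)$.*

*Proof.* Let $x$ minimize $f$ on $\mathcal S$. For $q=1$, compare $x$ with its nearest sample. For $q=2$, average the Taylor expansion at $x$ over $\lambda$. The linear term vanishes, which gives $\min_Xf\le\sum_y\lambda(y)f(y)\le f(x)+c^2|f|_2/2$. ∎

**Lemma 2 (Sampled Bellman Operator).** *Let $v^\circ$ be continuous and $b=(1+\gamma)\|v^\circ-v^*\|_\infty+\epsilon_s$. Then $v^\circ+Hb$ satisfies the sampled constraints. If a continuous $v$ satisfies them and $u=v-v^\circ$, then*
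$$\|u\|_{1,\rho}\le\rho^\top u+2Hb+2H\operatorname{dip}(u).$$

*Proof.* The operator $\tilde L$ is monotone, and adding a constant $z$ to its argument adds $\gamma z$ to its value. Hence $|\tilde Lv^\circ-\tilde Lv^*|\le\gamma\|v^\circ-v^*\|_\infty$, and so $|\tilde Lv^\circ-v^\circ|\le b$ on $X$. The first claim follows from
$$\tilde L(v^\circ+Hb)\le v^\circ+b+\gamma Hb=v^\circ+Hb.$$

Let $\mu=\min_{\mathcal S}u$. On $X$,
$$v\ge\tilde Lv\ge\tilde Lv^\circ+\gamma\mu\ge v^\circ-b+\gamma\mu.$$
Thus $\mu+\operatorname{dip}(u)=\min_Xu\ge\gamma\mu-b$, or $\mu\ge-H(b+\operatorname{dip}(u))$. It follows that $|u|\le u+2H(b+\operatorname{dip}(u))$ everywhere. Integrate against $\rho$. ∎

**Lemma 3 (Interpolation).** *There is $C_0\ge1$, depending only on $k$ and $D$, such that under Assumption 2, for $f\in C^k(\mathcal S)$ and $C_0c\le R\le1$,*
$$|f|_q\le C_0\left(\frac{\|f\|_{1,\rho}}{\theta R^{q+D}}+R^{k-q}|f|_k\right).$$

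*Proof.* The case $k=q$ is trivial, so let $k>q$. Fix a state $x$ and a cube $Q\subseteq\mathcal S$ of side $R$ containing it. Let $p$ be the Taylor polynomial of $f$ at $x$ of degree $k-1$, and let $M=\max_Q|p|$. Then $|f-p|\le CR^k|f|_k$ on $Q$.

By scaling and the equivalence of norms on polynomials of degree less than $k$, the derivatives of $p$ of order $j\in\{1,2\}$ are at most $CMR^{-j}$ on $Q$. Hence $|p|\ge M/2$ on some subcube $Q'\subseteq Q$ of side $\eta R$, where $\eta>0$ depends only on $k$ and $D$. If $C_0\ge2/\eta$, Assumption 2 applies to $Q'$. Averaging over $Q'$ with respect to $\rho$ gives
$$\frac M2\le\frac{\|f\|_{1,\rho}}{\theta(\eta R)^D}+CR^k|f|_k.$$
Finally, $|\partial_e^qf(x)|=|\partial_e^qp(x)|\le CMR^{-q}$. ∎

**Proof of Theorem 1.** Set $\tau_0=1/(8C_0^2)$ and $R=(8C_0^2\tau)^{1/(q+D)}\le1$. Then $R^q\ge R^{q+D}\ge C_0^qc^q$, so Lemma 3 applies. With Lemma 1 and $Hc^q=\theta\tau$, it gives, for every $u\in C^k(\mathcal S)$,
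$$\begin{aligned}2H\operatorname{dip}(u)&\le\frac{2C_0\tau}{R^{q+D}}\|u\|_{1,\rho}+2C_0\theta\tau R^{k-q}|u|_k\\&\le\tfrac14\|u\|_{1,\rho}+C_1\theta\tau^\beta|u|_k,\end{aligned}$$
where $C_1$ depends only on $k$ and $D$. For $u=v-v^\circ$ as in Lemma 2, we obtain
$$\tfrac34\|u\|_{1,\rho}\le\rho^\top u+2Hb+C_1\theta\tau^\beta|u|_k.\tag{3}$$

Take $v=\tilde v$, and let $v^\circ\in\mathcal M(\psi)$ minimize $e_0=\|v^\circ-v^*\|_\infty$. Since $v^\circ+Hb$ is feasible in (1), optimality gives $\rho^\top u\le Hb$. Also $|u|_k\le2\psi K_k$. Therefore
$$\|\tilde v-v^*\|_{1,\rho}\le e_0+4Hb+\tfrac83C_1K_k\psi\theta\tau^\beta.$$
The theorem follows, with $C=\frac83C_1$, because
$$e_0+4Hb=(5+3\gamma)He_0+4H\epsilon_s\le4\epsilon(\psi)+4H\epsilon_s.\qquad∎$$

**Proof of Corollary 1.** The minimization over $\psi$ and the weights together is a feasible linear program. By (3) with $v^\circ=0$, its objective is bounded below, so it has a minimizer $(\psi,\tilde v)$.

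Fix $\psi'$, let $v^\circ$ be a best uniform approximation of $v^*$ in $\mathcal M(\psi')$, and let $u=\tilde v-v^\circ$. Optimality gives $\rho^\top u\le Hb+\Lambda(\psi'-\psi)$. The last term of (3) is at most $\Lambda(\psi+\psi')$. Thus $\frac34\|u\|_{1,\rho}\le3Hb+2\Lambda\psi'$, and we conclude as in Theorem 1. ∎

### A.2. Lower Bounds

The following construction is used in all the lower bounds. Given a bounded continuous $g$ and deterministic successors $T(x,a)$, set
$$r(x,a)=g(x)-\gamma g(T(x,a)).$$
Then $v^*=g$, and $v=v^*+u$ satisfies the sampled constraints exactly when
$$u(x)\ge\gamma u(T(x,a))\qquad\text{for all }x\in X,\ a\in\mathcal A.\tag{4}$$
Moreover, every feasible point $v$ of (1) gives
$$\|\tilde v-v^*\|_{1,\rho}\ge\rho^\top(v^*-\tilde v)\ge\rho^\top(v^*-v).\tag{5}$$

**Lemma 4 (Reset).** *Suppose that $T\equiv x_0$ and $f\ge0$ on $X$. Then every nonnegative multiple of $z=f+\gamma Hf(x_0)$ satisfies (4).*

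*Proof.* Since $1+\gamma H=H$, we have $z(x_0)=Hf(x_0)$. On $X$, therefore, $z\ge\gamma Hf(x_0)=\gamma z(x_0)$. ∎

**Lemma 5 (A Smooth Dip).** *Under the hypotheses of Theorem 2, there is a smooth $f$, supported in the ball of radius $R$ around $x_0$, such that*
$$f\ge0\text{ on }X,\qquad f(x_0)=-c^q,\qquad\rho^\top f\le Hc^q/8,\qquad|f|_k\le CR^{q-k}.$$

*Proof.* Fix a smooth $\chi:\mathbb R^D\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. Let $p(y)=|y|^2$ if $q=2$, and $p(y)=\sum_iy_i$ if $q=1$. In both cases $|y|^q\le p(y)\le D|y|^q$ on $\mathcal S-x_0$. Set
$$f(x)=\big(p(x-x_0)-c^q\big)\,\chi\big((x-x_0)/R\big).$$
The first two properties are immediate. The third follows from $\rho^\top f\le D\theta R^{q+D}=Hc^q/8$. In the variable $y=(x-x_0)/R$, we have $f=R^q(p(y)-(c/R)^q)\chi(y)$. Since $c\le R$, this gives the fourth. ∎

**Proof of Theorem 2.** With $f$ and $C$ from Lemma 5, let $\phi=R^{k-q}f/C$ and $z=\phi+\gamma H\phi(x_0)$. Since $\gamma\ge1/2$,
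$$\rho^\top z\le-\frac{3}{8C}Hc^qR^{k-q}=-\kappa\theta\tau^\beta.$$
Take $T\equiv x_0$ and $v^*=-\psi_0\phi$. The function $v^*+(\psi+\psi_0)z$ is $\psi\phi$ plus a constant, so it lies in $\mathcal M(\psi)$. It is feasible by Lemma 4, and (5) completes the proof. ∎

**Proof of Corollary 2.** The weak-type Hardy–Littlewood inequality states that
$$\operatorname{vol}\Big\{x:\sup_{R>0}R^{-D}\rho(B(x,R))>\theta\Big\}\le C_D/\theta,$$
where $B(x,R)$ is the ball and $C_D$ depends only on $D$. Take $\theta=4C_D$. Let $c=\eta N^{-1/D}$, with $\eta=\eta(D)$ so small that $N(2c)^D\le1/4$ and $8D\theta c^D\le1$.

The states within distance $c$ of $X$ have volume at most $1/4$. Some state $x_0$ therefore lies outside both exceptional sets. The second condition on $\eta$ gives $R\ge c$. Apply Theorem 2 with $q=2$ and $\psi_0=0$. ∎

### A.3. Selecting the Smoothness

**Proof of Theorem 3.** Let $\ell_0=(t^\beta/H)^{1/k}$, so that $E=H\ell_0^\sigma$. The set $\Phi_0$ consists of the features constructed in the two parts below.

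*Part 1.* Consider the functions $g\in C^\sigma(\mathcal S)$ with $g(0)=0$ and $|g|_j\le1$ for $1\le j\le\sigma$. By the Arzelà–Ascoli theorem, this class contains a finite $\ell_0^\sigma$-net in the uniform norm.

Extend each member $g$ of the net to $\mathbb R^D$ with derivatives up to order $\sigma$ bounded by $C$. Convolve it at scale $\ell_0$ with a fixed smooth, compactly supported kernel whose integral is one and whose moments of orders $1,\dots,\sigma-1$ vanish. Taylor's theorem and differentiation of the kernel show that the result $\bar g$ satisfies
$$\|\bar g-g\|_\infty\le C\ell_0^\sigma,\qquad|\bar g|_k\le C\ell_0^{\sigma-k}.$$
Set $\psi=C\ell_0^{\sigma-k}$ and put each $\bar g/\psi$ in $\Phi_0$. Every $\sigma$-smooth MDP then has $\epsilon(\psi)\le CE$. Since also $\psi t^\beta=CE$, Theorem 1 with $\theta=4^{-D}$ gives the claim.

*Part 2: the feature.* Let $x_0$ be the center of the grid cell at the origin, and let $U=\{x\in\mathcal S:x_1\ge3/4\}$. Then $\rho(U)\ge1/4$. A ball of radius $R\ge c$ has $\rho$-mass at most $(4R)^D$. For small $t$, Lemma 5 with $\theta=4^D$ therefore applies, and its function $f$ vanishes on $U$.

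Fix a smooth $\zeta:\mathcal S\to[0,1]$ that equals $1$ when $x_1\le1/2$ and $0$ on $U$. Then $\rho^\top\zeta\ge1/2$. The function $z=f-\gamma t\zeta$ satisfies
$$z(x_0)=-t,\qquad z\ge-\gamma t\text{ on }X,\qquad z=0\text{ on }U,$$
as well as $\rho^\top z\le-t/8$ and $|z|_k\le CR^{2-k}$. Put $\phi=R^{k-2}z/C$ in $\Phi_0$. Then $\rho^\top\phi\le-\kappa_1t^\beta$ for a constant $\kappa_1>0$.

*Part 2: the MDP.* Fix a constant $\eta\in(0,1]$ with $\kappa_1\eta^{-k}\ge4$. Since $\beta\ge1$, we have $\ell_0\ge c^{2\beta/k}$. Since $k>2$, we have $2\beta<k$. Thus $\ell_0/c\to\infty$ and $\ell_0\to0$ as $t\to0$, uniformly in $H$. For small $t$, we can therefore choose a multiple $\ell$ of $1/n$ with
$$\eta\ell_0/2\le\ell\le\eta\ell_0,\qquad k\ell\le1/4.$$
The states $y_j=(1-j\ell,0,\dots,0)$, for $j=0,\dots,k$, belong to $X\cap U$.

From a state in $U$, action $j$ leads to $y_j$. From any other state, every action leads to $x_0$. Choose the rewards as in Section A.2 so that
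$$v^*(x)=A\cos\big(\pi(1-x_1)/\ell\big),\qquad A=(\ell/\pi)^\sigma.$$
This MDP is $\sigma$-smooth, $|r|\le2A$, and $v^*(y_j)=(-1)^jA$. The feature $\phi$ satisfies (4). Since $HA\ge\kappa E$, it suffices to show that the error is at least $HA/8$ for every $\psi$.

*Small coefficients: $\psi\ell^k\le A$.* Let $u=\tilde v-v^*$ and $M=\max_ju(y_j)$. By (4), $u\ge\gamma M$ on $X\cap U$, so every $u(y_j)$ lies in $[\gamma M,M]$. Consider the finite difference
$$\Delta u=\sum_{j=0}^k(-1)^j\binom kj u(y_j).$$
Its positive and negative coefficients each have total size $2^{k-1}$, so $|\Delta u|\le2^{k-1}(1-\gamma)M$. On the other hand, $\Delta v^*=2^kA$ and $|\Delta\tilde v|\le\ell^k|\tilde v|_k\le A$, so $|\Delta u|\ge2^{k-1}A$. Hence $M\ge HA$, and
$$\|u\|_{1,\rho}\ge\gamma M\rho(U)\ge HA/8.$$

*Large coefficients: $\psi\ell^k>A$.* The constant $2HA$ satisfies the sampled constraints, and $\phi$ satisfies (4). Therefore $2HA+\psi\phi$ is feasible. Also $\psi t^\beta>A\ell^{-k}H\ell_0^k\ge\eta^{-k}HA$. By (5),
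$$\|\tilde v-v^*\|_{1,\rho}\ge\kappa_1\psi t^\beta-2HA-A\ge HA.\qquad∎$$

**Proof of Theorem 4.** The constants in this proof depend only on $D$ and $h$.

*Upper bound.* Let $v^\circ$ and $u=\tilde v-v^\circ$ be as in the proof of Theorem 1. Each kernel $\phi$ is entire, with $|\phi(z)|\le e^{|z|^2/(2h^2)}$ on $\mathbb C^D$. For $|z|\le\sqrt D+1$ and an integer $d\ge4$, apply Cauchy's estimate to $s\mapsto\phi(sz)$ on $|s|=\sqrt d$. The Taylor remainder of degree $d$ at the origin is then at most $e^{Cd}d^{-d/2}$. Cauchy's estimate on unit discs gives the same type of bound for its second derivatives on $\mathcal S$.

For large $d$, there is consequently a polynomial $p$ of degree at most $d$ with
$$\|u-p\|_\infty+|u-p|_2\le\psi d^{-d/3}.$$
Markov's inequality states that $\|p'\|_\infty\le2d^2\|p\|_\infty$ for polynomials of degree at most $d$ on $[0,1]$. Applied in each coordinate, it gives $|p|_2\le4Dd^4\|p\|_\infty$. It also shows that $|p|\ge\|p\|_\infty/2$ on a cube of side $1/(4Dd^2)$, so $\|p\|_\infty\le Cd^{2D}\|p\|_{1,\rho}$. By Lemma 1,
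$$2H\operatorname{dip}(u)\le2t|u|_2\le Ctd^{2D+4}\big(\|u\|_{1,\rho}+\psi d^{-d/3}\big).$$
Take $d=\lfloor\eta m\rfloor$, with a constant $\eta$ so small that $Ctd^{2D+4}\le1/4$. Lemma 2 and $\rho^\top u\le Hb$ give $\|u\|_{1,\rho}\le4Hb+\psi d^{-d/3}$. We conclude as in Theorem 1.

*Lower bound.* Let $x_0$ be the center of the grid cell at the origin, so that $|x_0|=c$. Take $T\equiv x_0$ and zero rewards. Let $\nu=\lceil Bm\rceil$, for a constant $B$ chosen below, and let $d=4\nu$. Since $cm^2\le t^{1/2-1/(D+2)}\to0$, for small $t$ we have $2c\le1/(4\nu^2)$ and $n\ge d$.

With $T_\nu$ the Chebyshev polynomial, define the Fejér polynomial
$$F(s)=\frac{1-T_\nu(1-2s)}{2\nu^2s},\qquad\text{so that}\qquad F(\sin^2\alpha)=\Big(\frac{\sin\nu\alpha}{\nu\sin\alpha}\Big)^2.$$
It has degree $\nu-1$, $F(0)=1$, and $0\le F(s)\le\min\{1,1/(\nu^2s)\}$ on $[0,1]$. Hence
$$\int_0^1F^4\,ds\le2\nu^{-2},\qquad\int_0^1s^2F^4\,ds\le2\nu^{-6}.\tag{6}$$
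By Markov's inequality, $F\ge1/2$ on $[0,1/(4\nu^2)]$.

Let $\omega=\lfloor n/d\rfloor/n\in[1/(2d),1/d]$, and define
$$\xi(s)=\frac{e^{\omega s/h^2}-1}{e^{\omega/h^2}-1}.$$
This maps $[0,1]$ onto itself, with $1/2\le\xi'\le2$ for small $t$. Apply it to states coordinatewise, and set
$$p(y)=\Big(|y-\xi(x_0)|^2-\frac{c^2}4\Big)\prod_{i=1}^DF(y_i)^4,\qquad f(x)=e^{-|x|^2/(2h^2)}\,p(\xi(x)).$$

Every sample satisfies $|\xi(x)-\xi(x_0)|\ge c/2$, so $f\ge0$ on $X$. Since $|\xi(x_0)|\le2c\le1/(4\nu^2)$, we have $f(x_0)\le-\kappa_2c^2$, where $\kappa_2>0$ does not depend on $B$. A change of variables and (6) give
$$\rho^\top f\le C\nu^{-2D-4}\le CB^{-2D-4}t.$$
Choose $B$ so that the right side is at most $\kappa_2t/4$. Then $z=f+\gamma Hf(x_0)$ satisfies $\rho^\top z\le-\kappa_2t/4$.

It remains to express $f$ through the features. The polynomial $p$ has degree at most $d$ in each variable. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $C^d$. Each $\xi(x_i)$ is affine in $e^{\omega x_i/h^2}$, with coefficients of total size at most $4dh^2$. Thus $f$ is a combination of the functions
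$$e^{-|x|^2/(2h^2)+\omega j^\top x/h^2}=e^{|\omega j|^2/(2h^2)}\,e^{-|x-\omega j|^2/(2h^2)},\qquad j\in\{0,\dots,d\}^D.$$
Every center $\omega j$ belongs to $X$, and the weights of these kernels have $L_1$ norm at most $W=e^{Cd\log d}$. By Lemma 4, $\psi z/W$ is feasible in (1). Since $t=m^{-2D-4}$ and $d\le Cm$, inequality (5) gives
$$\|\tilde v-v^*\|_{1,\rho}\ge\frac{\kappa_2\psi t}{4W}\ge\psi e^{-Cm\log m}.\qquad∎$$
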